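# The Algebraic Degree of the Central Path of Monotone Linear Complementarity Problems over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arc search interior-point algorithms replace the central path by a curve of degree two. We determine the degree of the path itself. For a symmetric cone, let $D$ be the volume of the trace-norm ball divided by the volume of its part inside the cone. For almost every strictly feasible monotone linear complementarity problem over the cone, the Zariski closure of the central path has degree $D/2$, and the algebraic degree of the solution is a similar volume ratio. For real, complex and quaternionic semidefinite cones of rank $r$ and dimension $n$, we prove that $D=(\pi/2)^{n+O(r\log r)}$. We also find the exact exponential growth rate of the algebraic degree of semidefinite optimization at every interior point of the Pataki range, in terms of a Jacobi theta function, and the growth rate of the degree of its generic central curve.

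**Keywords:** linear complementarity problem, symmetric cone, central path, algebraic degree, semidefinite optimization.

**AMS Subject Classification:** 90C33; 90C51; 90C22; 14N10.

## 1 Introduction

Consider a Euclidean Jordan algebra (EJA) $(\mathcal V,\circ)$ of dimension $n$ and rank $r$, with identity $e$, inner product $\langle x,s\rangle=\mathbf{tr}(x\circ s)$ and cone of squares $\mathcal K$. Given a linear operator $M$ on $\mathcal V$ and $q\in\mathcal V$, the symmetric cone linear complementarity problem (SCLCP) asks for $x,s\in\mathcal K$ with

$$s=Mx+q,\qquad x\circ s=0. \tag{1.1}$$

The problem is monotone if $\langle Mx,x\rangle\ge0$ for all $x$. It satisfies the interior-point condition (IPC) if $s=Mx+q$ for some $x,s\in\operatorname{int}\mathcal K$. Under these two assumptions the system

$$s=Mx+q,\qquad x\circ s=\mu e \tag{1.2}$$

has a unique interior solution for each $\mu>0$ (Faybusovich [12]). These solutions form the central path $\mathcal H$. The path is bounded as $\mu\to0$, and its cluster points solve (1.1).

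Yang [30] proposed to approximate the central path of linear optimization (LO) by ellipses. Pirhaji et al. [24] developed this idea for monotone SCLCPs and obtained an $O(\sqrt r\log\varepsilon^{-1})$ iteration bound with the Nesterov-Todd direction. An ellipse is an algebraic curve of degree two, and $\mathcal H$ is also algebraic. This raises the question of how large its degree is. Bézout's theorem applied to (1.2) gives the bound $2^{n-1}$, which ignores the structure of the cone.

For LO, Dedieu et al. [9] and De Loera et al. [8] used degree computations to bound the total curvature of the path. For semidefinite optimization (SDO), Nie et al. [22] studied the algebraic degree of the optimal solution, and von Bothmer and Ranestad [5] expressed it as a finite combinatorial sum. Hoşten et al. [15] identified the degree of the generic central curve with a maximum likelihood degree. Cid-Ruiz [7] and Manivel et al. [20] related these two families of numbers, and the latter authors proved that they are polynomial in $r$ when the number of constraints (and the primal rank) is fixed.

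Less is known when the number of constraints is proportional to $n$, which is where the degrees are largest. Basu and Mohammad-Nezhad [3] bounded the degree of the SDO central path by $2^{O(r^2)}$. Fawzi and Safey El Din [11] showed that the largest algebraic degree of SDO is $2^{\Theta(r^2)}$, with different constants in the upper and lower bounds. To our knowledge, the growth rates have not been determined.

This paper determines them, starting from an exact formula for all symmetric cones. Let $B$ be the unit ball of the trace norm on $\mathcal V$, and put

$$D:=\frac{\operatorname{vol}B}{\operatorname{vol}(B\cap\mathcal K)}. \tag{1.3}$$

For every monotone SCLCP with the IPC, the central path lies on a curve of degree at most $D/2$, and for almost all of them the degree equals $D/2$ (Theorem 2). For real, complex and quaternionic semidefinite cones,

$$D=(\pi/2)^{\,n+O(r\log r)} .$$

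In particular, the largest algebraic degree of generic SDO of order $r$ is $(\pi/2)^{r^2/2+O(r\log r)}$. More precisely, Theorem 3 gives the exponential rate for $(\alpha+o(1))n$ constraints and an optimal rank $(\kappa+o(1))r$, whenever $\kappa^2<\alpha<2\kappa-\kappa^2$. This is the interior of the range allowed by the Pataki inequalities.

The proofs combine two established methods. Computing a degree by integrating the leading term of a dimension formula goes back to Kazarnovskii [18] and Brion [6], and Nishiyama [23] obtained closely related integrals for nilpotent orbits. Our integrals resemble the Gaussian ones by which Amelunxen and Bürgisser [1] describe the rank in random conic programs. We estimate them by logarithmic potential theory [25].

Some of these integrals have been studied in other settings. The growth of $\operatorname{vol}B$ for matrices was found by Kabluchko et al. [17]. In the complex case without a rank constraint, our integral is a six-vertex partition function, analyzed by Zinn-Justin [31] and by Bleher and Bothner [4]. Majumdar et al. [19] treated a prescribed number of positive eigenvalues for the Gaussian weight.

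Section 2 collects the facts that we quote. Section 3 proves the volume formula and applies it to the central path. Section 4 derives the growth rates, with the main theorem in Subsection 4.3. Section 5 contains some final remarks.

## 2 Preliminaries

We use [10] for the theory of EJAs. Let $L_x$ and $Q_x$ be the linear and quadratic representations. Each $y\in\mathcal V$ splits uniquely as $y=y^+-y^-$ with $y^+,y^-\in\mathcal K$ and $\langle y^+,y^-\rangle=0$. Its trace norm is $\mathbf{tr}\,y^++\mathbf{tr}\,y^-$. We split $w\in\mathbb R^r$ in the same way and write $|w^\pm|$ for the sum of the entries of $w^\pm$.

The algebra is a direct sum of simple ideals. Fix a Jordan frame $c_1,\dots,c_r$ that lists the ideals one after another, with Peirce spaces $\mathcal V_{ij}$. For $i<j$, the dimension $d_{ij}$ of $\mathcal V_{ij}$ is the Peirce constant $d$ of the ideal if $c_i,c_j$ lie in the same ideal, and is zero otherwise. Thus $n=r+\sum_{i<j}d_{ij}$. We call $w\in\mathbb R^r$ *ordered* if it is nonincreasing within each ideal, and we put

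$$\Pi(w):=\prod_{i<j}(w_i-w_j)^{d_{ij}} .$$

By the rank of $x\in\mathcal K$ we mean the list $k$ of the ranks of its components. This is a single integer if $\mathcal V$ is simple. Let $\Omega_k$ be the connected open set of invertible $y$ for which $y^+$ has rank $k$. Let $C_k$ be the closure of the set of ordered eigenvalue vectors of elements of $\Omega_k$.

Let $\mathcal G$ be the identity component of the linear automorphism group of $\mathcal K$. It contains $Q_a$ for $a\in\operatorname{int}\mathcal K$, preserves ranks, and satisfies $(gx)^{-1}=(g^*)^{-1}x^{-1}$.

For simple $\mathcal V$, let $\Delta_j$ and $\Delta_j^*$ be the leading and trailing principal minors of order $j$, and put

$$\Delta_w:=\Delta_1^{w_1-w_2}\cdots\Delta_{r-1}^{w_{r-1}-w_r}\Delta_r^{w_r}\qquad(w\in\mathbb Z^r).$$

In general, $\Delta_w$ is the product of these functions over the ideals. Let $\mathcal P_w$ be the complex span of the $\mathcal G$-translates of $\Delta_w$.

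**Lemma 1** ([10, Chapters VI, VII, XI], [27]).

1. *The ring of polynomials on $\mathcal V_{\mathbb C}$ with $\mathbf{det}$ inverted is the direct sum of the $\mathcal P_w$ over ordered $w\in\mathbb Z^r$. These $\mathcal G$-modules are irreducible and pairwise inequivalent.*
2. *For ordered $w$, $\dim\mathcal P_w$ is a polynomial in $w$ whose top homogeneous part is a positive multiple of $\Pi(w)$.*
3. *If $a=\sum a_ic_i$ with $a_i>0$, then $\Delta_w(Q_ax)=\prod a_i^{2w_i}\,\Delta_w(x)$. For simple $\mathcal V$,*
$$\Delta_{-w}(s^{-1})=\Delta_1^*(s)^{w_r-w_{r-1}}\cdots\Delta_{r-1}^*(s)^{w_2-w_1}\Delta_r^*(s)^{w_1}.$$
4. *The ordered eigenvalue map sends Lebesgue measure on $\mathcal V$ to a constant multiple of $\Pi(\lambda)\,d\lambda$.*

The sources treat simple algebras and, in part 1, polynomials. The form above follows by taking tensor products and using $\mathcal P_{w+(1,\dots,1)}=\mathbf{det}\cdot\mathcal P_w$.

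A *bicone* is an irreducible variety $Y\subset\mathcal V_{\mathbb C}\times\mathcal V_{\mathbb C}$ that is invariant under separate scalings of $x$ and $s$. Let $\mathrm{HS}_Y(u,v)$ be the Hilbert series of its bigraded coordinate ring. If $\dim Y=N$, the *multidegree* $\delta_Y(m)$ is the number of points of $Y$ that satisfy $m$ generic affine equations in $x$ and $N-m$ generic affine equations in $s$.

**Lemma 2** ([21, Chapter 8], [16]). *For a bicone $Y$ of dimension $N$ and $a,b>0$,*

$$\lim_{\epsilon\downarrow0}\epsilon^N\,\mathrm{HS}_Y(e^{-\epsilon a},e^{-\epsilon b})=\sum_m\delta_Y(m)\,a^{-m}b^{m-N},\qquad \deg Y=\sum_m\delta_Y(m).$$

*If neither $x$ nor $s$ vanishes identically on $Y$, the sequence $\delta_Y(m)$ is log-concave and has no internal zeros.*

The next lemma consists of Bertini's theorem, the uniform position principle and Bézout's inequality.

**Lemma 3** ([2, Chapter III], [13], [14]). *Let $Y$ be an irreducible complex affine variety of positive dimension.*

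1. *A generic affine subspace of codimension $\dim Y-1$ meets $Y$ in an irreducible curve of degree $\deg Y$.*
2. *A generic affine subspace of codimension $\dim Y$ meets $Y$ in $\deg Y$ points. Their Galois group over the function field of the space of subspaces is the full symmetric group.*
3. *For any affine subspace $\Gamma$, the degrees of the irreducible components of $Y\cap\Gamma$ add up to at most $\deg Y$.*

Finally, for a compactly supported probability measure $\nu$ on $\mathbb C$, put

$$U_\nu(t):=\int\log|t-u|\,d\nu(u),\qquad \Sigma(\nu):=\int U_\nu\,d\nu .$$

If $\Sigma(\nu)$ and $\Sigma(\nu')$ are finite, then by [25, Lemma I.1.8]

$$\Sigma(\nu)+\Sigma(\nu')\le2\int U_\nu\,d\nu', \tag{2.1}$$

with equality only for $\nu=\nu'$.

## 3 Central path and its algebraic degree

Let $\mathcal X$ be the Zariski closure of

$$\{(x,\mu x^{-1}):x\in\mathcal V_{\mathbb C}\text{ invertible},\ \mu\in\mathbb C\}.$$

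It is a bicone of dimension $n+1$, on which $\mu$ is the polynomial $\langle x,s\rangle/r$. The central path lies in $\mathcal X\cap\Gamma$, where $\Gamma:=\{(x,s):s=Mx+q\}$.

The strictly complementary pairs in which $x$ has rank $k$ form the set $S_k:=\{(y^+,y^-):y\in\Omega_k\}$. Let $\mathcal X_k$ be its Zariski closure. The set $S_k$ is a connected analytic semialgebraic manifold of dimension $n$, invariant under positive scalings of $x$ and $s$. Hence $\mathcal X_k$ is a bicone of dimension $n$.

The pair $(y^+,y^-)$ is the limit of $(x_\mu,\mu x_\mu^{-1})$ as $\mu\downarrow0$, where $x_\mu=\frac12\big(y+(y^2+4\mu e)^{1/2}\big)$. Therefore $\mathcal X_k\subset\mathcal X$. The action $(x,s)\mapsto(gx,(g^*)^{-1}s)$ of $\mathcal G$ preserves $\mathcal X$, $S_k$ and $\mathcal X_k$. We write

$$\phi(m):=\delta_{\mathcal X}(m),\qquad\delta_k(m):=\delta_{\mathcal X_k}(m).$$

For real symmetric matrices these are the degrees discussed in the introduction. Consider a generic SDO problem in standard form with $m$ equality constraints. If its optimal matrix has rank $k$, then its algebraic degree is $\delta_k(m)$, which is denoted by $\delta(m,r,r-k)$ in [22]. The Zariski closure of its primal central path has degree $\phi(m+1)$ [15, 26].

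### 3.1 The volume formula

We first compute the Hilbert series of these bicones.

**Lemma 4.** *With sums over ordered $w\in\mathbb Z^r$,*

$$\mathrm{HS}_{\mathcal X}(u,v)=\frac1{1-uv}\sum_w\dim\mathcal P_w\;u^{|w^+|}v^{|w^-|},\qquad \mathrm{HS}_{\mathcal X_k}(u,v)=\sum_{w\in C_k}\dim\mathcal P_w\;u^{|w^+|}v^{|w^-|}.$$

*Proof.* Let $R_{ij}$ be the part of bidegree $(i,j)$ of the coordinate ring of $\mathcal X$. A polynomial $F$ of this bidegree satisfies $F(x,\mu x^{-1})=\mu^jF(x,x^{-1})$. So $F\mapsto F(x,x^{-1})$ embeds $R_{ij}$ equivariantly in the ring of Lemma 1(1), and the image is a sum of distinct modules $\mathcal P_w$. We claim that $\mathcal P_w$ occurs exactly when

$$i-|w^+|=j-|w^-|\ge0. \tag{3.1}$$

Under $Q_a$ with $a=\sum a_lc_l$, a coordinate of $x$ in $\mathcal V_{ll'}$ is multiplied by $a_la_{l'}$. The same coordinate of $s$ is divided by this number. By Lemma 1(3), if $\Delta_w$ lies in the image, then $w=w'-w''$ for nonnegative vectors $w',w''$ with sums $i$ and $j$. This implies (3.1).

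Conversely, Lemma 1(3) shows that

$$F_w(x,s):=\Delta_{w^+}(x)\,\Delta_{-w^-}(s^{-1})$$

is a polynomial of bidegree $(|w^+|,|w^-|)$. For each integer $l\ge0$, the image of $\mu^lF_w$ is $\Delta_w$. This proves the claim and the first formula.

Restriction to $\mathcal X_k$ is surjective and equivariant, and it sends $\mu$ to zero. By irreducibility, the module generated by $F_w$ restricts injectively unless $F_w$ vanishes on $S_k$, in which case it restricts to zero.

If $w\in C_k$, then $F_w(c,e-c)=1$, where $c$ is the idempotent of rank $k$ formed from the first frame elements of each ideal. If $w\notin C_k$, then in some ideal $F_w$ has as a factor a principal minor of $x$ or of $s$ whose order exceeds the rank of that variable on $S_k$. Such a minor vanishes on $S_k$. The second formula follows. □

For $a,b>0$ define

$$Z_k(a,b):=\frac{\int_{\Omega_k}\exp(-a\,\mathbf{tr}\,y^+-b\,\mathbf{tr}\,y^-)\,dy}{\int_{\mathcal K}\exp(-\mathbf{tr}\,y)\,dy},\qquad Z(a,b):=\sum_kZ_k(a,b).$$

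**Theorem 1.** *For every symmetric cone,*

$$\sum_m\delta_k(m)\,a^{-m}b^{m-n}=Z_k(a,b),\qquad \sum_m\phi(m)\,a^{-m}b^{m-n-1}=\frac{Z(a,b)}{a+b}. \tag{3.2}$$

*Consequently, $\sum_k\delta_k(m)=\phi(m)+\phi(m+1)$ and*

$$\deg\mathcal X_k=D_k:=\frac{\operatorname{vol}(B\cap\Omega_k)}{\operatorname{vol}(B\cap\mathcal K)},\qquad \deg\mathcal X=\frac D2 .$$

*Proof.* Put $u=e^{-\epsilon a}$ and $v=e^{-\epsilon b}$ in Lemma 4. Since $\Pi$ has degree $n-r$, Lemma 1(2) and convergence of Riemann sums give

$$\epsilon^n\,\mathrm{HS}_{\mathcal X_k}(u,v)\longrightarrow c_0\int_{C_k}\Pi(\lambda)\,e^{-a|\lambda^+|-b|\lambda^-|}\,d\lambda ,$$

with $c_0$ independent of $k,a,b$. By Lemma 1(4), the limit is a fixed multiple of $Z_k(a,b)$.

For the full rank $k$ we have $\mathcal X_k=\mathcal V_{\mathbb C}\times\{0\}$. In that case the limit and $Z_k(a,b)$ both equal $a^{-n}$, so the multiple is one. Lemma 2 now gives the first identity in (3.2). The second follows in the same way, because $1-uv\sim\epsilon(a+b)$.

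Comparing coefficients relates $\delta_k$ to $\phi$. To obtain the degrees, take $a=b=1$. The integral of $\exp(-\mathbf{tr}\,y^+-\mathbf{tr}\,y^-)$ over a cone is $n!$ times the volume of the part of $B$ in that cone. □

To speak of algebraic degrees of solutions, fix a basis of $\mathcal V$. Also fix a countable field $\Bbbk\subset\mathbb R$ over which the inner product, $\mathcal X$ and all $\mathcal X_k$ are defined.

**Theorem 2.** *Consider the monotone SCLCPs over $\mathcal K$ that satisfy the IPC.*

1. *For each of them, the Zariski closure of $\mathcal H$ is an irreducible curve of degree at most $D/2$, and the total curvature of $\mathcal H$ is at most $\pi(n-1)D/2$. Moreover, some solution has degree at most $D$ over $\Bbbk(M,q)$.*
2. *For Lebesgue almost all of them, the curve has degree exactly $D/2$, and the solution $(x,s)$ is unique and strictly complementary. If $x$ has rank $k$, the solution has degree $D_k$ over $\Bbbk(M,q)$, with the full symmetric Galois group. Every rank $k$ occurs on a set of positive measure.*

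*Proof.* (1) Near a central point, $\mathcal X\cap\Gamma$ is given by $Mx+q=\mu x^{-1}$. The Jacobian $M+\mu Q_x^{-1}$ is invertible there, so the intersection is locally a smooth curve. As $\mathcal H$ is connected and infinite, its Zariski closure is a single one-dimensional component of $\mathcal X\cap\Gamma$.

The conjugates of this curve over $\Bbbk(M,q)$ are also components. By Lemma 3(3) and Theorem 1, their union has degree at most $D/2$. The quadratic polynomial $\mu$ is nonconstant on each conjugate, so it has at most $D$ zeros on the union. This finite set is stable under conjugation and contains a solution, namely a cluster point of $\mathcal H$.

Differentiating (1.2) gives $(L_s+L_xM)\dot x=e$. The matrix is invertible on $\mathcal H$, since $L_x^{-1}L_s$ is positive definite there. By Cramer's rule, the critical points of a generic linear function on $\mathcal H$ are zeros of a polynomial of degree at most $n-1$ that does not vanish identically on the curve. Hence there are at most $(n-1)D/2$ of them. By Crofton's formula, as in [8, 9], the total curvature is $\pi$ times their mean number.

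(2) The graphs $\Gamma$ form a Zariski open set of affine subspaces of codimension $n$. Almost all $(M,q)$ are therefore generic in the sense of Lemma 3. Almost all also have coordinates that are algebraically independent over $\Bbbk$. Lemma 3(1) gives the degree of the curve.

For almost all monotone instances $M$ is positive definite, so the solution is unique. It has the form $(y^+,y^-)$ with $q=y^--My^+$. The map $y\mapsto q$ is Lipschitz, so it sends the singular elements $y$ to a null set. Thus the solution almost always lies in some $S_k\subset\mathcal X_k$, and Lemma 3(2) applies.

Finally, for $M=I$ and $-q\in\Omega_k$ the solution lies in $S_k$. The same holds for nearby data, because the solution of a strongly monotone problem depends continuously on the data. □

**Example.** The number $D$ is multiplicative over products of cones, so $D=2^n$ for the orthant. For a second-order cone, Lemma 1(4) gives $D=2n$. For a simple cone of rank three, taking the gaps $u,v$ between the eigenvalues as variables gives

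$$D=6\,\frac{A_1}{A_2}-4,\qquad A_j:=\int_0^\infty\!\!\int_0^\infty\big(uv(u+v)\big)^d e^{-u-jv}\,du\,dv .$$

The values for $d=1,2,4,8$ are $28$, $80$, $568$ and $26216$. Thus a generic central path over the exceptional cone has degree $13108$.

## 4 Asymptotic analysis of the degree

In this section $\mathcal V$ consists of the real, complex or quaternionic Hermitian matrices of order $r$. So $d\in\{1,2,4\}$ is fixed, $r\to\infty$, and $n=dr^2/2+O(r)$.

### 4.1 Technical lemmas

Let $V(t)=V_{a,b}(t)$ equal $at$ for $t\ge0$ and $-bt$ for $t\le0$. Let $\nu$ be a compactly supported probability measure on $\mathbb R$ with a density in $L^{3/2}$. We call $\nu$ an *equilibrium measure* for $V$ if there are constants $\gamma_+,\gamma_-$ such that

$$2U_\nu-V\le\gamma_\pm\ \text{ on }\mathbb R_\pm,\quad\text{with equality $\nu$-almost everywhere.} \tag{4.1}$$

Its *positive mass* is $\kappa:=\nu(\mathbb R_+)$, and its *value* is

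$$E(\nu):=1+\tfrac12\bar\gamma,\qquad\text{where }\bar\gamma:=\kappa\gamma_++(1-\kappa)\gamma_- .$$

The following lemma reduces the growth of $Z_k$ to finding such a measure.

**Lemma 5.** *Let $\nu$ be an equilibrium measure for $V_{a,b}$ with $0<\kappa<1$. Then $\int V\,d\nu=1$, $E(\nu)=\Sigma(\nu)+\frac12$ and, uniformly in $k$,*

$$\log Z_k(a,b)=nE(\nu)+O\big(r\log r+r|k-\kappa r|\big). \tag{4.2}$$

*If $\gamma_+=\gamma_-$, then also $\log Z(a,b)=nE(\nu)+O(r\log r)$.*

*Proof.* Apply (2.1) and (4.1) with $\nu'$ the dilation of $\nu$ by $\lambda>0$. This gives

$$2\Sigma(\nu)+\log\lambda\le\bar\gamma+\lambda\int V\,d\nu ,$$

with equality at $\lambda=1$. Hence $\int V\,d\nu=1$ and $2\Sigma(\nu)=\bar\gamma+1$, which proves the first two assertions.

Define

$$W(t):=\sum_{i\ne j}\log|t_i-t_j|-r\sum_iV(t_i),\qquad J_k(V):=\int_{\mathbb R_+^k\times\mathbb R_-^{r-k}}\exp\big(\tfrac d2W(t)\big)\,dt .$$

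Using Lemma 1(4) and scaling the eigenvalues by the factor $rd/2$, we get

$$Z_k(a,b)=\binom rk\frac{J_k(V_{a,b})}{J_r(V_{1,1})}. \tag{4.3}$$

For an upper bound on $J_k$, let $\nu'$ be the average of the uniform measures on the circles of radius $r^{-3}$ centered at the $t_i$. By subharmonicity of the logarithm,

$$\sum_{i\ne j}\log|t_i-t_j|\le r^2\Sigma(\nu')+3r\log r .$$

Hölder's inequality with exponents $3/2$ and $3$ gives $|U_\nu(t+\zeta)-U_\nu(t)|=O(|\zeta|^{1/3})$, uniformly for real $t$ and complex $\zeta$. Together with (2.1), this yields

$$W(t)\le r\sum_i(2U_\nu-V)(t_i)-r^2\Sigma(\nu)+O(r\log r).$$

By (4.1) and the linear growth of $V$, the integrals of $\exp\big(\frac{rd}2(2U_\nu-V-\gamma_\pm)\big)$ over $\mathbb R_\pm$ are bounded in $r$. Therefore

$$\log J_k(V)\le\tfrac d2\big[rk\gamma_++r(r-k)\gamma_--r^2\Sigma(\nu)\big]+O(r\log r). \tag{4.4}$$

For a lower bound, draw $k$ points from $\nu$ conditioned on $\mathbb R_+$ and $r-k$ points from $\nu$ conditioned on $\mathbb R_-$, all independently. These laws have finite entropy. By Jensen's inequality,

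$$\log J_k(V)\ge\tfrac d2\,\mathbb EW-O(r)=\tfrac d2r^2\big(\Sigma(\nu)-1\big)-O\big(r+r|k-\kappa r|\big).$$

Since $\bar\gamma-\Sigma(\nu)=\Sigma(\nu)-1=E(\nu)-\frac32$, the two bounds agree up to the error in (4.2).

The same argument applies to $J_r(V_{1,1})$, with $\kappa=1$ and the Marchenko-Pastur density $\frac1{2\pi}\sqrt{(4-t)/t}$ on $[0,4]$. This measure satisfies (4.1) with $\gamma_+=-2$, so its value is zero. Now (4.3) gives (4.2).

If $\gamma_+=\gamma_-$, the bound (4.4) does not depend on $k$. Summing it over $k$, and using $k=\lfloor\kappa r\rfloor$ for the lower bound, proves the last assertion. □

The next lemma recovers single coefficients from a generating function. Put

$$\Lambda_p(\alpha):=\alpha\log p+(1-\alpha)\log(1-p).$$

**Lemma 6.** *For each $r$, let $(\beta_m)_{m_-\le m\le m_+}$ be a log-concave sequence of positive integers, with $0\le m_-\le m_+\le n$. Suppose that $m_\pm/n\to\alpha_\pm$ and that the limit*

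$$E(p):=\lim\frac1n\log\sum_m\beta_m\,p^{-m}(1-p)^{m-n}$$

*exists and is finite for all $p\in(0,1)$. If $m/n\to\alpha\in(\alpha_-,\alpha_+)$, then*

$$\frac1n\log\beta_m\longrightarrow\min_{0<p<1}\{E(p)+\Lambda_p(\alpha)\}.$$

*Proof.* Let $h_r$ interpolate the values $h_r(m/n)=n^{-1}\log\beta_m$ linearly. These functions are concave and nonnegative, and taking $p=\frac12$ shows that they are uniformly bounded. So every subsequence has a further subsequence that converges locally uniformly on $(\alpha_-,\alpha_+)$ to a concave function $h$.

The sum is within a factor $n+1$ of its largest term, so $E(p)=\lim\max(h_r-\Lambda_p)$. By concavity, moving a maximizer a fraction $\epsilon$ of the way to the midpoint of the domain lowers the value by only $O(\epsilon)$. Hence $E(p)=\sup(h-\Lambda_p)$.

It follows that $h(\alpha)\le E(p)+\Lambda_p(\alpha)$, with equality when $\log\frac p{1-p}$ is a supergradient of $h$ at $\alpha$. Thus all subsequences have the stated limit. □

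### 4.2 Equilibrium measures

By homogeneity it suffices to take $(a,b)=(p,1-p)$. We begin with a measure supported on one interval. It is an asymmetric form of the Ullman distribution [25].

**Lemma 7.** *For $0<p<1$, the potential $V_{p,1-p}$ has an equilibrium measure with $\gamma_+=\gamma_-$, positive mass $1-p$ and value $\log(\pi/\sin\pi p)$.*

*Proof.* Put $\theta=\pi(1-p)$ and $\rho=2\pi/\sin\theta$. Let $\omega$ be the law of $\rho(\cos\varphi-\cos\theta)$, with $\varphi$ uniform on $[0,\pi]$. This is the arcsine law of an interval $I$ containing $0$, and $\omega(\mathbb R_+)=1-p$. Its potential is $\log(\rho/2)+g$, where $g=0$ on $I$ and

$$g\big(\rho(\pm\cosh\xi-\cos\theta)\big)=\xi\qquad(\xi\ge0).$$

Let $\nu$ be the average of the dilations of $\omega$ by $\lambda\in(0,1)$. Its density is in $L^{3/2}$ by Minkowski's inequality. For $t>0$,

$$U_\nu(\pm t)=\log\frac\rho2-1+\int_0^1g(\pm t/\lambda)\,d\lambda=\log\frac\rho2-1+t\int_t^\infty\frac{g(\pm u)}{u^2}\,du .$$

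The last integral is at most its value at $t=0$, with equality if $\pm t\in I$. After integration by parts, that value is

$$\int_0^\infty\frac{d\xi}{\rho(\cosh\xi\mp\cos\theta)} .$$

This equals $(\pi-\theta)/(\rho\sin\theta)=p/2$ for the upper sign and $\theta/(\rho\sin\theta)=(1-p)/2$ for the lower sign. So (4.1) holds with $\gamma_\pm=2\log(\rho/2)-2$, and $E(\nu)=\log(\rho/2)$. □

For any other positive mass, the support splits into two intervals. To describe this case, for $T>0$ let

$$\vartheta(z):=2\sum_{j\ge0}(-1)^je^{-T(j+1/2)^2}\sin\big((2j+1)z\big)$$

be the odd Jacobi theta function, and put

$$f(\eta):=\log\vartheta(\pi/2+i\eta)=\log\sum_{j\in\mathbb Z}e^{-T(j+1/2)^2+(2j+1)\eta}.$$

We use the classical identities [29, Chapters 20, 21]

$$\vartheta(z+\pi)=-\vartheta(z),\qquad\vartheta(z+iT)=-e^{T-2iz}\vartheta(z), \tag{4.5}$$

$$\vartheta(z)=\mathrm{const}\cdot\sin z\prod_{j\ge1}\big(1-e^{-2jT+2iz}\big)\big(1-e^{-2jT-2iz}\big). \tag{4.6}$$

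Let $\psi:=\vartheta'/\vartheta$. Then $-\psi'$ differs by a real constant from the Weierstrass function of the lattice $\pi\mathbb Z+iT\mathbb Z$. Hence $\psi'$ maps the rectangle

$$\mathcal R:=\{z:0<\operatorname{Re}z<\pi/2,\ 0<\operatorname{Im}z<T/2\}$$

conformally onto the upper half-plane. It increases from $-\infty$ to $+\infty$ as $z$ runs counterclockwise along the boundary from $0$, and its derivative is nonzero away from the corners.

**Lemma 8.** *Let $0<\sigma<p<1$. There are $T>0$ and $\eta\in(0,T/2)$ with*

$$f'(\eta)=p,\qquad p+\frac{f'''(\eta)}{2f''(\eta)}=\sigma. \tag{4.7}$$

*For any such pair, $V_{p,1-p}$ has an equilibrium measure with positive mass $1-\sigma$ and value*

$$\log\frac{2\vartheta'(0)}{f''(\eta)\,|\vartheta(2i\eta)|}+4\sigma\eta-\sigma^2T. \tag{4.8}$$

*Proof.* **Step 1: the parameters.** The function $f$ is even and $f''>0$. By (4.5), $f(T-\eta)=f(\eta)+T-2\eta$, so $f'(T/2)=1$. Thus $f'(\eta)=p$ has a unique solution $\eta\in(0,T/2)$, which is continuous in $T$.

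As $T\to\infty$, the derivatives of $f$ tend locally uniformly to those of $\log\cosh$. So $p+f'''/(2f'')\to0$ at this solution. As $T\to0$, Poisson summation gives

$$f(\eta)=\frac{\eta^2}T+\frac12\log\frac\pi T+\log\Big(1+2\sum_{j\ge1}(-1)^je^{-\pi^2j^2/T}\cos\frac{2\pi j\eta}T\Big),$$

so the same quantity tends to $p$. By continuity, (4.7) has a solution.

**Step 2: the measure.** Put $z_0=\pi/2+i\eta$, and let $f''$ and $f'''$ denote the values at $\eta$. Then

$$\psi(z_0)=-ip,\qquad\psi'(z_0)=-f'',\qquad\psi''(z_0)=if''' .$$

Since $\psi'$ increases along the right side of $\mathcal R$, we have $f'''<0$. Define

$$t(z):=\frac{2f'''/f''}{\psi'(z)-\psi'(z_0)},\qquad G(z):=\tfrac12\big(p-i\psi(z)\big).$$

The function $t$ maps $\mathcal R$ conformally onto the upper half-plane, with $t(0)=0$ and $t(z_0)=\infty$. There are $t_1<t_2<0<t_3$ for which the sides behave as follows.

| Side of $\mathcal R$ | Image under $t$ | Behavior of $\psi$ |
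|---|---|---|
| bottom | $[0,t_3]$ | $\operatorname{Re}\psi\ge0,\ \operatorname{Im}\psi=0$ |
| right | $[t_3,\infty]\cup[-\infty,t_1]$ | $\operatorname{Re}\psi=0,\ -1\le\operatorname{Im}\psi\le0$ |
| top | $[t_1,t_2]$ | $\operatorname{Re}\psi\ge0,\ \operatorname{Im}\psi=-1$ |
| left | $[t_2,0]$ | $\operatorname{Re}\psi=0,\ \operatorname{Im}\psi\le-1$ |

The equalities in the table follow from (4.5), oddness and $\psi(\bar z)=\overline{\psi(z)}$. Each factor in (4.6) increases in modulus with $\operatorname{Re}z\in(0,\pi/2)$, so $\operatorname{Re}\psi\ge0$ throughout the rectangle. On the right side, $\operatorname{Im}\psi=-f'(\operatorname{Im}z)$. On the left side, the Cauchy-Riemann equations and $\operatorname{Re}\psi\ge0$ show that $\operatorname{Im}\psi$ is nondecreasing upward, and it ends at $-1$.

Regard $G$ as a function of $t$. It is real on the images of the vertical sides, so it extends by reflection to the complement of $[t_1,t_2]\cup[0,t_3]$. Expanding at $z_0$ shows that $tG\to1$ at infinity. Its boundary values are continuous except at $0$, where $G=O(|t|^{-1/2})$. By Cauchy's formula,

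$$G(t)=\int\frac{d\nu(u)}{t-u},$$

where $\nu$ has density $-\pi^{-1}\operatorname{Im}G=(2\pi)^{-1}\operatorname{Re}\psi\ge0$ on the two intervals. So $\nu$ is a probability measure with a density in $L^{3/2}$.

On the real line $U_\nu'=\operatorname{Re}G$. Hence $(2U_\nu-V)'$ equals $\operatorname{Im}\psi$ for $t>0$ and $1+\operatorname{Im}\psi$ for $t<0$. The table now gives (4.1).

**Step 3: the positive mass.** The elliptic function $\psi''(z_0)/(\psi'(z)-\psi'(z_0))$ has residues $\pm1$ at its only poles $\pm z_0$, and it vanishes at $0$. So it equals $\psi(z-z_0)-\psi(z+z_0)+2\psi(z_0)$. Using (4.7), we obtain

$$t\,\frac{dG}{dz}=\frac{\psi''(z_0)}{\psi'(z_0)}+\frac{\psi''(z_0)}{\psi'(z)-\psi'(z_0)}=-2i\sigma+\psi(z-z_0)-\psi(z+z_0).$$

Since $G\,dt=d(tG)-t\,dG$, there is a constant $K$ such that

$$\int\log(t-u)\,d\nu(u)=tG+2i\sigma z-\log\frac{\vartheta(z-z_0)}{\vartheta(z+z_0)}+K\qquad(z\in\mathcal R). \tag{4.9}$$

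Let $z$ run from $0$ to $\pi/2$. The imaginary part of the left side changes by $-\pi\kappa$, where $\kappa=\nu(\mathbb R_+)$. The term $tG$ is real at both ends. The logarithm on the right changes by

$$-\int_{z_0-\pi/2}^{z_0+\pi/2}\psi(z)\,dz=i\pi ,$$

as one sees by moving the path of integration to the height $T/2$. Thus $-\pi\kappa=\pi\sigma-\pi$, that is, $\kappa=1-\sigma$.

**Step 4: the value.** By (4.5) and conjugation, $|\vartheta(z-z_0)/\vartheta(z+z_0)|$ equals $1$ on the bottom side and $e^{-2\eta}$ on the top side. On both sides $\operatorname{Re}(tG)=V(t)/2$. Taking real parts in (4.9) gives

$$\tfrac12\gamma_+=\operatorname{Re}K,\qquad\tfrac12\gamma_-=\operatorname{Re}K+2\eta-\sigma T .$$

As $z\to z_0$, we have $U_\nu(t)-\log|t|\to0$, $tG\to1$ and $|t|\,|z-z_0|\to2/f''$. Hence

$$\operatorname{Re}K=-1+2\sigma\eta+\log\frac{2\vartheta'(0)}{f''\,|\vartheta(2i\eta)|}.$$

Substituting in $E(\nu)=1+\operatorname{Re}K+\sigma(2\eta-\sigma T)$ yields (4.8). □

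### 4.3 Growth rate of the degree

For $0<\kappa,p<1$ define

$$E_\kappa(p):=\begin{cases}\text{the value (4.8) with }\sigma=1-\kappa,&p>1-\kappa,\\ \log(\pi/\sin\pi p),&p=1-\kappa,\\ E_{1-\kappa}(1-p),&p<1-\kappa.\end{cases}$$

By Lemmas 7 and 8 and the reflection $t\mapsto-t$, this is in each case the value of an equilibrium measure for $V_{p,1-p}$ with positive mass $\kappa$. By (4.2), it does not depend on the solution of (4.7) that is chosen. We can now prove the main theorem.

**Theorem 3.** *Let $\mathcal K$ be the real, complex or quaternionic semidefinite cone of order $r$ and dimension $n$, and let $r\to\infty$.*

1. *Each of $D$, $\max_kD_k$, $\max_m\phi(m)$ and $\max_{k,m}\delta_k(m)$ equals $(\pi/2)^{n+O(r\log r)}$.*
2. *If $m/n\to\alpha\in(0,1)$, then $n^{-1}\log\phi(m)$ and $n^{-1}\log\max_k\delta_k(m)$ both tend to*
$$h(\alpha):=\min_{0<p<1}\ \log\frac{\pi\,p^{\alpha}(1-p)^{1-\alpha}}{\sin\pi p}.$$
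3. *If $k/r\to\kappa\in(0,1)$ and $m/n\to\alpha\in(\kappa^2,\,2\kappa-\kappa^2)$, then $n^{-1}\log\delta_k(m)$ tends to*
$$h(\alpha,\kappa):=\min_{0<p<1}\big\{E_\kappa(p)+\alpha\log p+(1-\alpha)\log(1-p)\big\}.$$
*Moreover, $h(\alpha,\kappa)<h(\alpha)$ unless $\alpha=(1-\kappa)(1-\pi\kappa\cot\pi\kappa)$.*

*Proof.* Lemmas 5 and 7 give, for each fixed $p$,

$$\log Z(p,1-p)=n\log\frac\pi{\sin\pi p}+O(r\log r). \tag{4.10}$$

(1) Since $Z(\frac12,\frac12)=2^nD$, the estimate for $D$ follows from (4.10). By Theorem 1, the other three numbers are within a polynomial factor of $D$.

(2) The sequence $\phi(m)$ is supported on $1\le m\le n$. We have $\phi(1)\ge\delta_0(0)=1$ and $\phi(n)\ge\delta_r(n)=1$. By Lemma 2, the sequence is positive and log-concave on this range. Lemma 6, (3.2) and (4.10) give its rate. The rate of $\max_k\delta_k(m)$ is the same, because $\sum_k\delta_k(m)=\phi(m)+\phi(m+1)$.

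(3) Put $n_k=k+\frac d2k(k-1)$. Rescaling the positive eigenvalues by $a$ shows that $a^{n_k}Z_k(a,1)$ has a finite positive limit as $a\to\infty$. Likewise, $b^{n_{r-k}}Z_k(1,b)$ has such a limit as $b\to\infty$. By (3.2) and Lemma 2, $\delta_k(m)$ is log-concave in $m$ and is positive exactly on the Pataki range

$$n_k\le m\le n-n_{r-k}.$$

After division by $n$, the endpoints tend to $\kappa^2$ and $2\kappa-\kappa^2$. Lemma 5 gives $n^{-1}\log Z_k(p,1-p)\to E_\kappa(p)$, so Lemma 6 yields the limit.

For the last assertion, let $p$ be a minimizer in part 2. Stationarity gives $\alpha=p+\pi p(1-p)\cot\pi p$. If $p=1-\kappa$, this is the stated relation.

Otherwise, let $\nu$ be the measure of Lemma 7, with constants $\gamma_\pm=\gamma$. Let $\nu'\ne\nu$ be the equilibrium measure with positive mass $\kappa$ for the same potential. By (2.1) and (4.1),

$$\Sigma(\nu)+\Sigma(\nu')<\gamma+\int V\,d\nu'=\gamma+1=2\Sigma(\nu).$$

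Hence $E_\kappa(p)<\log(\pi/\sin\pi p)$, and so $h(\alpha,\kappa)<h(\alpha)$. □

Theorems 2 and 3 together give the following bounds for the complementarity problem.

**Corollary 1.** *Consider a monotone SCLCP with the IPC over one of the cones of Theorem 3. The degree of the Zariski closure of its central path, the total curvature of the path, and the least algebraic degree of a solution are all at most*

$$(\pi/2)^{\,n+O(r\log r)} .$$

*Up to the error term, the bound on the degree of the path is attained for almost all instances, and the bound on the degree of a solution is attained on a set of positive measure.*

## 5 Concluding remarks

For almost all monotone SCLCPs with the IPC, the degrees of the central path and of the solution are ratios of volumes. The Bézout bound $2^{n-1}$ is exact for the orthant, while a second-order cone gives a curve of degree only $n$. For semidefinite cones the correct base is $\pi/2$, and the same integrals give the growth rate of the algebraic degree of SDO throughout the interior of the Pataki range.

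For complex Hermitian matrices there is also a combinatorial reading. By Heine's formula [28],

$$Z(a,b)=\det\Big(\int_{\mathbb R} t^{i+j}e^{-V_{a,b}(t)}\,dt\Big)_{0\le i,j<r}\Big/\prod_{j<r}(j!)^2 .$$

After multiplication by $(ab)^n$, this is the Izergin-Korepin formula for the six-vertex model with domain wall boundary conditions and weights $a$, $b$, $a+b$ [4]. Thus $D$ counts the $r\times r$ alternating sign matrices with weight $2$ for each nonzero entry. For $r=1,2,3,4$ this gives $2$, $8$, $80$ and $1920$.

These results measure the algebraic complexity of the curve that arc search algorithms approximate. They do not give lower bounds on iteration counts, and we have not shown that the bound on total curvature is sharp.
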